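# A Sharp Noise Threshold for the Population Rate Code of Uncoupled Linear Langevin Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the rates of independent neurons is expected to make the rate code more reliable. In Hasegawa's generalized rate model this expectation rests on a relation between variances, which diverge under moderately strong multiplicative noise. We determine when it is correct for the stationary model with linear relaxation at rate $\lambda$, linear multiplicative noise of strength $\alpha$, no coupling and no additive noise.

The answer changes at $\alpha^2=4\lambda$, where the coefficient of variation of the interspike interval is $\sqrt2$. Below this point, each added neuron strictly improves threshold discrimination from the population rate, for every pair of inputs and every false-alarm probability. At this point added neurons have no effect. Above it, each one makes discrimination strictly worse. Equal weights give the best nonnegative linear readout for threshold decoding below the critical point, and the worst above it.

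The same critical point decides whether the population rate beats a single neuron for optimal tests and for the Fisher information. Above it, these measures also decrease at every step in the cluster size. For this we prove that a positively weighted sum of independent inverse gamma variables of common shape at most $1/2$ has a log-concave density on the logarithmic scale.

**Contents**

1. Introduction
2. Threshold decoding
3. Optimal decoding
4. Discussion and conclusion

Appendix A. The Bessel modulus

Appendix B. Sign changes

**Abbreviations**

ISI: interspike interval

MAP: maximum a posteriori

ROC: receiver operating characteristic

## 1. Introduction

A standard argument for population coding is that averaging over a cluster removes the variability of its members. The benefit is commonly measured by the ROC curve of an observer who compares the pooled rate with a threshold [1, 2]. Correlations between neurons can limit this benefit [2], but for independent neurons it is usually taken for granted.

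Hasegawa [3] described a cluster of $N$ neurons by Langevin equations for their rates. His moment equations give $\rho\sim\gamma/N$ for weak coupling, where $\rho$ and $\gamma$ are the variances of the population rate and of a single rate. He inferred that the population code is generally the more reliable one.

He also showed that linear multiplicative noise produces gamma-distributed ISIs. In that case $\gamma$ is infinite for $\alpha^2\ge\lambda$, which includes parameters used in Figs. 3 and 4 of Ref. [3]. The mean rate is infinite for $\alpha^2\ge2\lambda$. The task of telling two inputs apart remains meaningful in all these regimes. We therefore ask: *for which noise strengths does averaging the rates make this task easier?*

The question amounts to comparing sums of inverse gamma variables in the star order, which is Lehmann's order of experiments [4] for scale families. For sums of gamma variables, monotonicity in $N$ follows from van Zwet's work [5], and weighted gamma sums are studied in Ref. [6]. Averaging variables of infinite mean can make them stochastically larger [7, 8], but a change of size does not determine the information carried.

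Two earlier results come closer, although neither was stated for neurons.

- Nayar and Tkocz [9] proved a dilation inequality for product gamma measures. It implies that threshold decoding of a cluster is no worse than that of one neuron when $\alpha^2\le2\lambda$.
- Vol'kovich's generalized convolution (see Examples 2.10 and 3.10 of Ref. [10]) implies that, for $\alpha^2>4\lambda$, the population rate is distributed as a single rate times an independent factor. It is then no more informative than one neuron.

These results leave the interval $2\lambda<\alpha^2<4\lambda$ undecided. They also do not compare $N+1$ neurons with $N\ge2$ neurons, or two readouts that each use several neurons.

This paper makes these comparisons for the uncoupled linear model without additive noise. Section 2 treats threshold decoding at every noise strength, and Sec. 3 treats optimal decoding. Section 4 discusses weak perturbations and the limits of the results. Two analytic lemmas are proved in the Appendices.

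## 2. Threshold decoding

### 2.1 Rate model

The linear case of the model of Ref. [3] is

$$
dr_i=[-\lambda r_i+H(u_i)]\,dt+\alpha r_i\circ dW_i+\beta\,dB_i,
\qquad u_i=\frac{w}{N-1}\sum_{k\ne i}r_k+I. \tag{1}
$$

Here $\lambda,\alpha>0$, the $W_i$ and $B_i$ are independent Brownian motions, and $\circ$ denotes the Stratonovich product. The coupling term is absent for $N=1$. The gain $H$ is positive and strictly increasing on the inputs considered. **Throughout Secs. 2 and 3 we take $w=\beta=0$ and observe the stationary rates at one instant.**

A *readout* is a sum $R_a=\sum_i a_ir_i$ with nonnegative weights, not all zero. The population rate $R_N$ is the readout with $a_i=1/N$.

### 2.2 Stationary property

#### 2.2.1 Distributions of $r$ and $T$

By Eq. (26) of Ref. [3], the stationary rates are

$$
r_i=hX_i,\qquad X_i=\frac1{4V_i},\qquad h=\frac{8H(I)}{\alpha^2},\qquad \nu=\frac{2\lambda}{\alpha^2}, \tag{2}
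$$

where the $V_i$ are independent gamma variables of shape $\nu$ and unit scale. The ISI, defined as $T=1/r$ in Ref. [3], has coefficient of variation $C_V=\nu^{-1/2}$.

Introduce the modulus and phase of the Bessel functions by

$$
J_\nu(y)=M(y)\sin\theta(y),\qquad Y_\nu(y)=-M(y)\cos\theta(y),
$$

with $M>0$ and $\theta(0+)=0$. A dot will denote $y\,d/dy$. Put $p=-\dot M/M$ and $q=\dot\theta$. The Wronskian and Bessel's equation give

$$
q=\frac{2}{\pi M^2},\qquad \dot q=2pq,\qquad \dot p=p^2-\nu^2+y^2-q^2. \tag{3}
$$

The phase $\theta$ is strictly increasing. It is $O(y^{2\nu})$ at zero and asymptotic to $y$ at infinity.

The Laplace transform of $X_i$ is

$$
\varphi(z)=\frac{2^{1-\nu}}{\Gamma(\nu)}z^{\nu/2}K_\nu(\sqrt z).
$$

The formula of Grosswald and Ismail [11], valid for every $\nu>0$, reads

$$
-\frac{\varphi'(z)}{\varphi(z)}
=\frac{K_{\nu-1}(\sqrt z)}{2\sqrt z\,K_\nu(\sqrt z)}
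=\frac1{\pi^2}\int_0^\infty\frac{dt}{(z+t)\,t\,M^2(\sqrt t)}
=\frac1\pi\int_0^\infty\frac{d\theta(\sqrt t)}{z+t}. \tag{4}
$$

This is the Laplace transform of

$$
\kappa(x)=\frac1{2\pi}\int_0^\infty e^{-xt}\,q(\sqrt t)\,\frac{dt}{t}. \tag{5}
$$

For a positive function $g$, write $e_g(x)=xg'(x)/g(x)$. The value $\nu=1/2$ enters through the following fact, proved in Appendix A.

**Lemma 1.** *The function $p$ lies between $\nu$ and $1/2$. The function $e_\kappa$ is strictly decreasing if $\nu>1/2$ and strictly increasing if $\nu<1/2$.*

#### 2.2.2 Distribution of $R$

We have $R_a=hS_a$ with $S_a=\sum_i a_iX_i$, so the input acts only as a scale factor. Let $f_a$, $F_a$ and $x_a=F_a^{-1}$ be the density, distribution function and quantile function of $S_a$. We drop the subscript when convenient, and omit zero weights from sums.

The density of $X_i$, extended by zero to $x\le0$, is smooth with bounded derivatives. The same is therefore true of $f$, which is positive on $(0,\infty)$. Also $F_a(x)$ is jointly $C^1$ in $x$ and the positive weights.

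Let a hat denote the Laplace transform, and put $\kappa_i(x)=\kappa(x/a_i)$. Differentiating $\hat f(z)=\prod_i\varphi(a_iz)$ in $z$ and in $a_i$ gives

$$
xf(x)=\sum_i(f*\kappa_i)(x),\qquad a_i\frac{\partial F}{\partial a_i}=-f*\kappa_i. \tag{6}
$$

Define

$$
\Theta(y)=\sum_i\theta(\sqrt{a_i}\,y),\qquad
E_\phi(z)=\exp\int_0^\infty\Big(\frac1{z+t}-\frac1{1+t}\Big)\phi(t)\,dt .
$$

Integrating Eq. (4) in $z$, and then by parts in $t$, gives

$$
\hat f(z)=\hat f(1)E_\phi(z),\qquad \phi(t)=\Theta(\sqrt t)/\pi. \tag{7}
$$

We say that a function *shows* the pattern $(-,+,-)$ if it takes these strict signs at three increasing points, and likewise for $(-,+)$. The next lemma is proved in Appendix B.

**Lemma 2.** *Let $\phi\ge0$ be continuous on $(0,\infty)$ and bounded near zero, with $\phi(t)\to\infty$ and $\phi(t)=O(\sqrt t)$ at infinity. Suppose that $\phi$ takes each positive integer value at most once. Let $k$ be continuous and polynomially bounded on $[0,\infty)$, with*

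$$
\hat k(z)=C(z-z_0)E_\phi(z),\qquad C>0,\quad z_0\in\mathbb R .
$$

*Then $k$ does not show $(-,+,-)$. If $z_0\ge0$, it does not show $(-,+)$.*

By Eq. (7), the lemma applies to $k=f'-z_0f$ for every real $z_0$. Hence $L=f'/f$ satisfies $L(x_2)\le\max\{L(x_1),L(x_3)\}$ whenever $0<x_1<x_2<x_3$. In other words,

$$
\{x>0:\ L(x)<z_0\}\ \text{is an interval for every real } z_0. \tag{8}
$$

### 2.3 Reliability of readouts

Take inputs $I_0<I_1$ and put $c=H(I_1)/H(I_0)>1$. A threshold test reports $I_1$ when $R_a$ exceeds a fixed level. At false-alarm probability $1-v$, its miss probability is the solution $u\in(0,v)$ of $x_a(v)/x_a(u)=c$.

We call $R_a$ *more reliable* than $R_b$, and write $R_a\succ R_b$, if its miss probability is strictly smaller for all $c>1$ and $v\in(0,1)$. Every ROC curve of $R_a$ then lies above the corresponding curve of $R_b$. The map $u\mapsto x_a(v)/x_a(u)$ is a decreasing bijection from $(0,v)$ to $(1,\infty)$. Hence $R_a\succ R_b$ is equivalent to the strict star order

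$$
\frac{x_a(v)}{x_a(u)}<\frac{x_b(v)}{x_b(u)}\qquad(0<u<v<1). \tag{9}
$$

**Theorem 1.** *Let $w=\beta=0$. Suppose that*

$$
a_1\ge\dots\ge a_N>0,\qquad \frac{b_1}{a_1}\ge\dots\ge\frac{b_N}{a_N}\ge0,
$$

*and that these ratios are not all equal.*

**Case I** ($\alpha^2<4\lambda$): *$R_a\succ R_b$.*

**Case II** ($\alpha^2=4\lambda$): *all readouts have the same ROC curves.*

**Case III** ($\alpha^2>4\lambda$): *$R_b\succ R_a$.*

The hypothesis says that $b$ concentrates more than $a$ on the most heavily weighted neurons.

*Proof.* In Case II, $\nu=1/2$ and $\varphi(z)=e^{-\sqrt z}$. Thus $S_a$ has the law of $(\sum_i\sqrt{a_i})^2X_1$, which proves the claim.

Now let $\nu\ne1/2$. For $0<\tau<1$ put

$$
a_i(\tau)=(1-\tau)a_i+\tau b_i,\qquad \xi_i=\partial_\tau\ln a_i(\tau).
$$

The quantity $\xi_i$ is a strictly increasing function of $b_i/a_i$. Hence both $a_i(\tau)$ and $\xi_i$ are nonincreasing in $i$, and both are strictly larger at $i=1$ than at $i=N$.

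Let $f$, $F$, $\kappa_i$ and $x_\tau$ refer to the weights $a(\tau)$. Define

$$
\omega(s)=\frac{\sum_i\xi_i\kappa_i(s)}{\sum_i\kappa_i(s)},\qquad
\Pi_x(s)=\frac{f(x-s)\sum_i\kappa_i(s)}{xf(x)},\qquad
D(x)=\int_0^x\omega(s)\Pi_x(s)\,ds .
$$

By Eq. (6), $\Pi_x$ is a probability density on $(0,x)$, and $\partial_\tau F(x)=-xf(x)D(x)$. Differentiating $F(x_\tau(u))=u$ therefore gives

$$
\partial_\tau\ln\frac{x_\tau(v)}{x_\tau(u)}=D(x_\tau(v))-D(x_\tau(u)). \tag{10}
$$

It remains to show that $D$ is strictly increasing in Case I and strictly decreasing in Case III.

We first show this for $\omega$. Direct differentiation gives

$$
s\,\omega'(s)=\frac{\sum_{i<j}\kappa_i(s)\kappa_j(s)(\xi_i-\xi_j)\big[e_\kappa(s/a_i(\tau))-e_\kappa(s/a_j(\tau))\big]}{\big(\sum_i\kappa_i(s)\big)^2}.
$$

By Lemma 1, all terms are nonnegative in Case I and nonpositive in Case III. The term $(i,j)=(1,N)$ is nonzero. So $\omega$ is strictly monotone in the required direction.

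To pass to $D$, we may differentiate under the integral, since $\omega$ is bounded, $\kappa$ is locally integrable and $f$ is smooth on $\mathbb R$. We have

$$
\partial_x\Pi_x(s)=\Pi_x(s)\Big[L(x-s)-L(x)-\frac1x\Big],\qquad \int_0^x\partial_x\Pi_x(s)\,ds=0. \tag{11}
$$

The bracket is negative for small $s$. By Eq. (8), it is negative exactly on an interval $(0,s_0)$. The vanishing integral forces $s_0<x$. Therefore

$$
D'(x)=\int_0^x[\omega(s)-\omega(s_0)]\,\partial_x\Pi_x(s)\,ds .
$$

The integrand is nonnegative in Case I and nonpositive in Case III, and it is nonzero on $(0,s_0)$. So $D$ has the required strict monotonicity.

The quantiles are continuous at $\tau=0$ and $\tau=1$, because the limiting distribution functions are continuous and strictly increasing. Integrating Eq. (10) in $\tau$ gives Eq. (9) in Case I and its reverse in Case III. ∎

We apply the theorem to three choices of weights. First take $a=(1,\dots,1)$ and $b=(1,\dots,1,0)$. Next take $b=(1,0,\dots,0)$ and any $a$. Finally take $a=(1,\dots,1)$ and any nonconstant $b$. Weights may be sorted because the neurons are exchangeable.

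**Corollary.** *Let $w=\beta=0$ and $C_V<\sqrt2$.*

(a) *$R_{N+1}\succ R_N$ for every $N\ge1$.*

(b) *Every readout with at least two positive weights is more reliable than a single neuron.*

(c) *$R_N$ is more reliable than every readout of $N$ neurons with unequal weights.*

*If $C_V>\sqrt2$, all three comparisons are strictly reversed.*

### 2.4 Large clusters

Let $P_N$ be the probability that a sample of $R_N$ under $I_1$ exceeds an independent sample under $I_0$. This is the area under the ROC curve, so it is strictly monotone in $N$ when $\nu\ne1/2$. The value $P_1$ is the beta$(\nu,\nu)$ distribution function at $c/(1+c)$.

The tail of $X_i$ is asymptotic to a constant times $x^{-\nu}$. For $\nu\ge1$, a suitable normalization of $\sum_iX_i$ tends to one in probability, so $P_N\to1$.

For $\nu<1$, the sum $N^{-1/\nu}\sum_iX_i$ tends to a positive $\nu$-stable law. The logarithm of the ratio of two independent variables with this law has Lamperti's density $\sin(\pi\nu)/[2\pi(\cosh\nu x+\cos\pi\nu)]$ [12]. Integration gives

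$$
P_\infty=\frac12+\frac1{\pi\nu}\arctan\Big(\frac{c^\nu-1}{c^\nu+1}\tan\frac{\pi\nu}2\Big)<1. \tag{12}
$$

Thus for $1<C_V<\sqrt2$ each neuron helps, but the benefit saturates although the neurons are independent. For $c=4$ these formulas give the following values.

| $\alpha^2/\lambda$ | $C_V$ | $P_1$ | $P_\infty$ |
|---|---|---|---|
| 2 | 1 | 0.800 | 1 |
| 8/3 | 1.15 | 0.759 | 0.863 |
| 4 | 1.41 | 0.705 | 0.705 |
| 8 | 2 | 0.627 | 0.590 |

## 3. Optimal decoding

One might hope that a better decoder could recover what is lost in Case III. We show that none can, because threshold tests are already optimal there.

### 3.1 Distribution of $\ln R$

**Theorem 2.** *If $w=\beta=0$ and $\alpha^2\ge4\lambda$, then $\ln R_a$ has a log-concave density for every readout.*

Letting $N\to\infty$ with equal weights recovers Simon's theorem [13] that positive stable laws of index at most $1/2$ have this property. His proof uses beta–gamma factorizations of the stable law. For finite sums we use the phase $\Theta$.

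*Proof.* We must show that $(xf)'/f$ is nonincreasing. Equivalently, for every real $\eta$, the function $k=(xf)'+\eta f$ must not show $(-,+)$.

*Reduction to an inequality for the phase.* By Eq. (4),

$$
\hat k(z)=[\eta+\chi(z)]\hat f(z),\qquad
\chi(z)=-\frac{z\hat f'(z)}{\hat f(z)}=\frac1\pi\int_0^\infty\frac{z}{z+t}\,d\Theta(\sqrt t).
$$

The function $\chi$ increases from $0$ to $\infty$ on the positive axis. Put $z_0=0$ if $\eta\ge0$. Otherwise let $z_0>0$ solve $\chi(z_0)=-\eta$. Then

$$
\sigma(z):=\frac{\eta+\chi(z)}{z-z_0}
=\frac{\max(\eta,0)}{z}+\frac1\pi\int_0^\infty\frac{t}{z_0+t}\,\frac{d\Theta(\sqrt t)}{z+t}
$$

is a Stieltjes function, as defined in Appendix B.

Let $y_i=\sqrt{a_i}\,y$, and let $\theta_i,p_i,q_i$ denote values at $y_i$. Put $d_i=p_i-\nu$ and $Q=\sum_iq_i$. Since $\nu\le1/2$, Lemma 1 gives $d_i\ge0$.

The boundary value $\varphi(-y^2+\mathrm i0)$ is a positive constant times $y^\nu M(y)e^{-\mathrm i\theta(y)}$. Hence

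$$
2\chi(-y^2+\mathrm i0)=\sum_id_i+\mathrm iQ .
$$

Let $\psi(y)\in(0,\pi)$ be the argument of $2\eta+\sum_id_i+\mathrm iQ$. Then $\arg\sigma(-y^2+\mathrm i0)=\psi-\pi$. The exponential representation (B1) and Eq. (7) give $\hat k=C(z-z_0)E_\phi$, with $C>0$ and

$$
\phi(y^2)=1+\frac{\Theta(y)-\psi(y)}{\pi}.
$$

By Lemma 2, it suffices to show that $\phi$ takes each positive integer value $j$ at most once.

If $\phi(y^2)=j$, then $(j-1)\pi<\Theta<j\pi$ and $\cot\Theta=\cot\psi$. The last equality reads

$$
\sum_i\ell_i=2\eta,\qquad \ell_i:=q_i\cot\Theta-d_i .
$$

It is therefore enough to prove that $\sum_i\ell_i$ strictly decreases on each interval where $\sin\Theta\ne0$. From Eq. (3),

$$
\sum_i\dot\ell_i=\sum_i\Big[\ell_i(2\nu-\ell_i)-y_i^2-\frac{q_i(Q-q_i)}{\sin^2\Theta}\Big]. \tag{13}
$$

Integrating $\dot q=2pq\ge2\nu\dot\theta$ from zero gives $q\ge2\nu\theta$. Hence $Q-q_i\ge2\nu(\Theta-\theta_i)$. The theorem will follow once we prove, for each $i$, that

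$$
\ell_i(2\nu-\ell_i)-y_i^2<\frac{2\nu q_i(\Theta-\theta_i)}{\sin^2\Theta}. \tag{14}
$$

*Proof of Eq. (14).* The right side is nonnegative, so the inequality holds when $\ell_i\le0$. Suppose $\ell_i>0$. Then $\cot\Theta>0$, so $\Theta<\pi/2$ or $\Theta>\pi$. Three cases remain.

(A) Let $\theta_i\ge\pi/2$. Then $y_i$ is at least the first positive zero of $Y_\nu$, which exceeds $\nu$ [14]. The left side of Eq. (14) is at most $\nu^2-y_i^2<0$.

(B) Let $\theta_i<\pi/2$ and $\Theta>\pi$. The left side is less than $2\nu\ell_i\le2\nu q_i/\sin^2\Theta$. This suffices because $\Theta-\theta_i>1$.

(C) Let $\theta_i\le\Theta<\pi/2$, and put $\ell_*=q_i\cot\theta_i-d_i\ge\ell_i$. Denote the positive zeros of $J_\nu$ by $j_{\nu,n}$. Then $y_i<j_{\nu,1}$, and the product formula for $J_\nu$ gives

$$
\ell_*=\nu+\frac{y_iJ_\nu'(y_i)}{J_\nu(y_i)}=2\nu-2\sum_{n\ge1}\frac{y_i^2}{j_{\nu,n}^2-y_i^2}.
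$$

Thus $\ell_*<2\nu$ and $\dot\ell_*<0$. Equation (13) for one neuron says that $\dot\ell_*=\ell_*(2\nu-\ell_*)-y_i^2$. Consequently $y_i^2>\ell_i(2\nu-\ell_*)$, and

$$
\ell_i(2\nu-\ell_i)-y_i^2<\ell_i(\ell_*-\ell_i)=\frac{\ell_i\,q_i\sin(\Theta-\theta_i)}{\sin\theta_i\,\sin\Theta}.
$$

Since $d_i\ge0$, we also have

$$
\ell_i\sin\Theta=q_i\cos\Theta-d_i\sin\Theta\le\ell_*\sin\theta_i<2\nu\sin\theta_i .
$$

These two bounds and $\sin(\Theta-\theta_i)\le\Theta-\theta_i$ give Eq. (14). ∎

### 3.2 Tests, MAP estimates and Fisher information

Let $\mathcal J(R)$ denote the Fisher information about $\ln h$ in a readout $R$. For one neuron the score is $\nu-V_1$, so $\mathcal J(r_1)=\nu$.

**Theorem 3.** *Let $w=\beta=0$, and let $R_A\succ R_B$ be readouts. Suppose that $R_B$ is a single neuron, or that $\alpha^2>4\lambda$.*

(a) *For any two distinct inputs and any false-alarm probability in $(0,1)$, the threshold test on $R_A$ is strictly more powerful than every test on $R_B$.*

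(b) *For any finite set of inputs and any prior, the MAP estimate from $R_A$ has error probability no larger than that from $R_B$.*

(c) *$\mathcal J(R_A)>\mathcal J(R_B)$.*

*In particular, for every $N\ge2$,*

$$
\operatorname{sign}\big[\mathcal J(R_N)-\mathcal J(r_1)\big]=\operatorname{sign}(4\lambda-\alpha^2), \tag{15}
$$

*and $\mathcal J(R_N)$ is strictly decreasing in $N$ when $\alpha^2>4\lambda$.*

*Proof.* The density of $\ln S_B$ is log-concave. For one neuron this is explicit, since $\ln X_1$ has density proportional to $\exp(-\nu x-e^{-x}/4)$. Otherwise it is Theorem 2. Hence $R_B$ has a monotone likelihood ratio in $h$, and the Neyman–Pearson lemma gives (a).

For (b) we use Lehmann's argument [4]. Let the scales be $h_1<\dots<h_m$. By the monotone likelihood ratio, an optimal rule for $R_B$ chooses $h_k$ on $(s_{k-1},s_k]$, where $0=s_0\le\dots\le s_m=\infty$.

The increasing map $\Lambda=x_A\circ F_B$ carries the law of $S_B$ to that of $S_A$. By Eq. (9), $\Lambda(x)/x$ is decreasing. The thresholds $s_k'=h_k\Lambda(s_k/h_k)$, with $s_0'=0$, therefore satisfy

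$$
s'_{k-1}\le h_k\Lambda(s_{k-1}/h_k)\le s'_k .
$$

Under each $h_k$, applying these thresholds to $R_A$ is thus correct at least as often as the optimal rule for $R_B$.

For (c), put

$$
\Phi(u)=x(u)f(x(u))=\frac1{(\ln x(u))'} .
$$

Then $-\Phi'(u)$ is the score at the $u$-quantile, so $\mathcal J=\int_0^1\Phi'^2\,du$. This is at most $N\nu$, the information in all the rates. Hence $\Phi$ is absolutely continuous on $[0,1]$. It vanishes at both ends, because $\ln x(u)$ is unbounded at each.

By Eq. (9), $\Delta=\Phi_A-\Phi_B$ is nonnegative and not identically zero. By log-concavity, $\Phi_B'$ is nonincreasing. Truncate $\Phi_B'$ at $\pm n$, integrate by parts, and let $n\to\infty$ in $L^2$. This gives $\int_0^1\Delta'\Phi_B'\,du\ge0$, so

$$
\mathcal J(R_A)-\mathcal J(R_B)=\int_0^1\big(\Delta'^2+2\Delta'\Phi_B'\big)\,du>0 .
$$

The final assertions follow from the Corollary and from the identity in law in Case II. ∎

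## 4. Discussion and conclusion

The critical value has a simple heuristic explanation. A very small sum requires all $N$ terms to be small, and in this range $\sum_iX_i$ behaves like $N^2X_1$. A very large sum requires only one large term, and there it behaves like $N^{1/\nu}X_1$. Averaging thus changes the ratio of extreme quantiles by about $N^{1/\nu-2}$. Theorem 1 shows that the sign of this exponent controls every pair of quantiles at every $N$.

The loss in Case III comes from averaging *rates*. The sum of the ISIs, $\sum_i1/r_i$, is sufficient for $h$ and has Fisher information $N\nu$ at every noise strength. For $C_V>\sqrt2$, each added neuron increases the information in the averaged ISI and decreases that in the averaged rate.

Over a fixed range of cluster sizes, the effect survives weak coupling, weak additive noise and a high ceiling on the rates.

**Proposition.** *Let $H$ be bounded and Lipschitz, and let $\alpha^2\ne4\lambda$. Fix inputs $I_0<I_1$ and an integer $N_0$. There is $\delta>0$ such that, for $|w|,|\beta|<\delta$, the sequence $P_1,\dots,P_{N_0}$ remains strictly monotone in the same direction, in any stationary states of Eq. (1). The same holds if each rate is replaced by $\min(r_i,r_{\max})$ before averaging, with $r_{\max}>1/\delta$.*

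*Proof.* With $U_i(t)=e^{-\lambda t+\alpha W_i(t)}$, the solution satisfies

$$
r_i(t)=U_i(t)r_i(0)+U_i(t)\int_0^tU_i(s)^{-1}\big[H(u_i(s))\,ds+\beta\,dB_i(s)\big].
$$

The first term tends to zero. By time reversal of $W_i$, the absolute value of the drift term is stochastically at most $\sup|H|\int_0^\infty U_i\,ds$. Given $W_i$, the noise term is Gaussian, with variance stochastically at most $\beta^2\int_0^\infty U_i^2\,ds$. Both integrals are finite almost surely.

Stationary laws therefore exist, and they form a tight family for $|\beta|\le1$. By continuous dependence on the coefficients, every limit point as $(w,\beta)\to0$ is stationary for $w=\beta=0$. That stationary law is unique because $U_i(t)\to0$. Under it, the two independent readouts are equal with probability zero. Hence each $P_N$ converges to its unperturbed value as $(w,\beta,1/r_{\max})\to0$, and the finitely many strict inequalities persist. ∎

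The number $\delta$ depends on $N_0$ and on the inputs. We have not treated fixed coupling with $N\to\infty$, or averaging over time. For $\alpha^2<4\lambda$, the improvement at every step in $N$ is proved for threshold decoding, while for optimal decoding we have proved only the comparison with a single neuron.

In conclusion, for the uncoupled linear model with purely multiplicative noise, the stationary population rate is more reliable than a single rate exactly when $C_V<\sqrt2$. The advantage survives the divergence of the variance at $\alpha^2=\lambda$ and of the mean at $\alpha^2=2\lambda$. It vanishes at $\alpha^2=4\lambda$ and is reversed beyond that point.

## Appendix A. The Bessel modulus

We prove Lemma 1. Let $\vartheta$ denote the Euler operator $x\,d/dx$ in whichever variable is in use. Put

$$
\tilde g(x)=\int_0^\infty e^{-xs}g(s)\,\frac{ds}{s}.
$$

Suppose that $g>0$ is smooth and that $e_g$ is strictly monotone and lies between two positive constants. Take averages with respect to the probability measure proportional to $e^{-xs}g(s)\,ds/s$. Rescaling $s$ and differentiating gives

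$$
e_{\tilde g}(x)=-\langle e_g\rangle,\qquad e_{\tilde g}'(x)=\operatorname{Cov}\big(s,e_g(s)\big). \tag{A1}
$$

So $e_{\tilde g}$ is strictly monotone in the same direction as $e_g$.

We use Hartman's representation [15]

$$
M^2(y)=\frac4\pi\,\tilde g(2y),\qquad g(s)=sP(s^2),\qquad
P(x)={}_2F_1\big(\tfrac12-\nu,\tfrac12+\nu;1;-x\big). \tag{A2}
$$

It can be checked as follows. The series for $P$ gives

$$
\big[s^2\vartheta(\vartheta^2-4\nu^2)+(\vartheta-1)^2(\vartheta-2)\big]g=0 .
$$

Integration by parts then shows that $\tilde g(2y)$ is annihilated by $\vartheta(\vartheta^2-4\nu^2)+4y^2(\vartheta+1)$. The kernel of this operator is spanned by $J_\nu^2$, $J_\nu Y_\nu$ and $Y_\nu^2$. Its only element asymptotic to $2/(\pi y)$ at infinity is $M^2$.

For $\nu=1/2$ we have $P=1$ and $p=1/2$. Otherwise put $\zeta=x/(1+x)$ and $\epsilon=e_P$. Pfaff's transformation gives

$$
P(x)=(1+x)^{\nu-1/2}\,{}_2F_1\big(\tfrac12-\nu,\tfrac12-\nu;1;\zeta\big).
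$$

The last series has nonnegative coefficients, so $P>0$ and $\epsilon\ge(\nu-\frac12)\zeta$. The hypergeometric equation $(x(1+x)P')'=(\nu^2-\frac14)P$ becomes

$$
\vartheta\epsilon=\zeta\big(\nu^2-\tfrac14-\epsilon\big)-\epsilon^2\le\zeta\big[\nu^2-(\epsilon+\tfrac12)^2\big]. \tag{A3}
$$

Near zero, $\epsilon=(\nu^2-\frac14)x+O(x^2)$.

(a) If $\nu<1/2$, then $\epsilon>\nu-\frac12$, and Eq. (A3) gives $\vartheta\epsilon<0$ everywhere.

(b) If $\nu>1/2$, then $\vartheta\epsilon>0$ near zero. At a first zero of $\vartheta\epsilon$ we would have $\epsilon>0$ and $\vartheta^2\epsilon=(\vartheta\zeta)\epsilon^2/\zeta>0$, which is impossible. So $\vartheta\epsilon>0$ everywhere, and Eq. (A3) gives $\epsilon<\nu-\frac12$.

Thus $e_g(s)=1+2\epsilon(s^2)$ lies between $1$ and $2\nu$. It is strictly decreasing in case (a) and strictly increasing in case (b). By Eqs. (A1) and (A2), $p(y)=-\frac12e_{\tilde g}(2y)$ lies between $1/2$ and $\nu$. It is strictly increasing in case (a) and strictly decreasing in case (b).

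Finally, by Eq. (3), the function $g_1(t)=q(\sqrt t)$ has $e_{g_1}(t)=p(\sqrt t)$. Equation (5) says that $\kappa=\tilde g_1/(2\pi)$. A second use of Eq. (A1) completes the proof. ∎

## Appendix B. Sign changes

We prove Lemma 2 by splitting $E_\phi$ into a product of exponential factors and a Stieltjes factor. This device is due to Simon [16] and Kwaśnicki [17], who used it for bell-shaped functions. The use of the convolution identity in Eq. (6) to study the shape of a density goes back at least to Yamazato [18].

A *Stieltjes function* has the form

$$
\sigma(z)=m_\infty+\int_{[0,\infty)}\frac{m(dt)}{z+t},
$$

with $m_\infty\ge0$ and a nonnegative measure $m$ for which the integral converges. A function $\sigma>0$ is Stieltjes if and only if

$$
\sigma=\sigma(1)E_{\phi_0}\quad\text{for some measurable } \phi_0 \text{ with } 0\le\phi_0\le1. \tag{B1}
$$

In that case $\pi\phi_0(t)=-\arg\sigma(-t+\mathrm i0)$ almost everywhere (Theorems 6.10 and 7.3 of Ref. [19]).

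The assumptions of Lemma 2 imply that, for each integer $j\ge1$, the set $\{\phi<j\}$ is an interval $(0,t_j)$ with $t_j\ge0$. Splitting $\phi$ into its integer and fractional parts gives

$$
E_\phi(z)=\sigma(z)\prod_{j\ge1}\frac{1+t_j}{z+t_j},
$$

with $\sigma$ Stieltjes. The product converges because $\phi(t)=O(\sqrt t)$.

Approximate $\sigma$ pointwise on $\operatorname{Re}z>0$ by finite sums $\sigma_n(z)=\sum_lm_l/(z+s_l)$ with $m_l,s_l\ge0$. The constant term is approximated by $m_\infty n/(z+n)$. Define $k_n$ by

$$
\hat k_n(z)=C(z-z_0)\sigma_n(z)\prod_{j\le n}\frac{1+t_j}{z+t_j}.
$$

Call a function or signed measure *admissible* if, for some $0\le x_1\le x_2\le\infty$, it is nonnegative on $[0,x_1]$, nonpositive on $(x_1,x_2)$ and nonnegative thereafter. The factor $(z-z_0)\sigma_n(z)$ is the transform of a nonnegative atom at zero plus the density

$$
-\sum_lm_l(s_l+z_0)e^{-s_lx}.
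$$

Multiplied by $e^{-z_0x}$, this density is nondecreasing. If $z_0\ge0$, it is also nonpositive. So the measure is admissible, with $x_2=\infty$ when $z_0\ge0$.

Convolution with $e^{-tx}$ sends a measure $\mu$ to the function

$$
e^{-tx}\int_{[0,x]}e^{ts}\,\mu(ds).
$$

For admissible $\mu$, the integral is nonnegative up to $x_1$, nonincreasing from $x_1$ to $x_2$, and nondecreasing afterwards. The operation therefore preserves admissibility, and also the property $x_2=\infty$. Hence no $k_n$ shows a pattern excluded by the lemma.

On the line $\operatorname{Re}z=1$ we have $|\sigma_n(z)|\le\sigma_n(1)$, and each factor of the product has modulus at most one. Keeping three factors gives $|\hat k_n(z)|\le\mathrm{const}\,|z|^{-2}$, uniformly for $n\ge3$. Dominated convergence in the inversion integral gives $k_n\to k$ pointwise. An excluded pattern of strict signs in $k$ would then appear in $k_n$ for large $n$, which is impossible. ∎

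## References

[1] K. H. Britten, M. N. Shadlen, W. T. Newsome and J. A. Movshon, J. Neurosci. **12** (1992) 4745.

[2] E. Zohary, M. N. Shadlen and W. T. Newsome, Nature **370** (1994) 140.

[3] H. Hasegawa, *A generalized rate model for neuronal ensembles*, in *Neuronal Network Research Horizons*, ed. M. L. Weiss (Nova Science, 2007).

[4] E. L. Lehmann, *Comparing location experiments*, Ann. Statist. **16** (1988) 521.

[5] W. R. van Zwet, *Convex Transformations of Random Variables* (Mathematisch Centrum, 1964).

[6] Y. Yu, *On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables*, arXiv:1607.02689.

[7] Y. Chen, P. Embrechts and R. Wang, *An unexpected stochastic dominance: Pareto distributions, dependence, and diversification*, arXiv:2208.08471.

[8] Y. Chen and S. Shneer, *Risk aggregation and stochastic dominance for a class of heavy-tailed distributions*, arXiv:2408.15033.

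[9] P. Nayar and T. Tkocz, *S-inequality for certain product measures*, arXiv:1210.5546.

[10] M. Borowiecka-Olszewska, B. H. Jasiulis-Gołdyn, J. K. Misiewicz and J. Rosiński, Bernoulli **21** (2015) 2513.

[11] E. Grosswald, Z. Wahrsch. Verw. Gebiete **36** (1976) 103; M. E. H. Ismail, Ann. Probab. **5** (1977) 582.

[12] J. Lamperti, Trans. Amer. Math. Soc. **88** (1958) 380.

[13] T. Simon, *Multiplicative strong unimodality for positive stable laws*, arXiv:1002.4977.

[14] *NIST Digital Library of Mathematical Functions*, Sec. 10.21.

[15] P. Hartman, Amer. J. Math. **95** (1973) 553.

[16] T. Simon, *Positive stable densities and the bell-shape*, Proc. Amer. Math. Soc. **143** (2015) 885.

[17] M. Kwaśnicki, *A new class of bell-shaped functions*, arXiv:1710.11023.

[18] M. Yamazato, Ann. Probab. **6** (1978) 523.

[19] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, 2nd ed. (de Gruyter, 2012).
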